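\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bounding objective and distance at a single output: optimal first-order
methods for regularized empirical risk minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic dual averaging methods of Murata and Suzuki return two points, and
their main inequality bounds the objective gap of one plus the squared error of the
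other. We ask whether one point, produced by the proximal mapping, can carry both
terms, and at what cost. For deterministic methods that use $N$ gradients of an
$L$-smooth loss, we find the largest possible weight on the objective gap exactly,
for every $N$. It is asymptotic to $2N^2/(\varpi^2L)$, where $\varpi=2.622\ldots$ is
the lemniscate constant, and a three-line method attains it for every convex
regularizer. Already without a regularizer, one output therefore costs asymptotically
$\varpi/2\approx1.311$ times as many gradients as two. For sums of $n$ functions
with average smoothness $\bar L$, a variance reduced method attains any weight
$\lambda$ in expectation with $O(n\log\log n+\sqrt{n\bar L\lambda})$ component
gradients.
\end{abstract}

\section{Introduction}

Regularized empirical risk minimization is the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ P(x)=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),
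\end{equation}
in which the losses $f_i$ are smooth and convex and the regularizer $R$ is convex.

The basic analysis of proximal gradient descent (GD) rests on one inequality. If $F$
is $L$-smooth and $p$ is the result of $N$ steps of size $1/L$ from $x_0$, then
\begin{equation}\label{PI}
\lambda\,[P(p)-P(y)]+\frac12\|p-y\|^2\le\frac12\|x_0-y\|^2\qquad(\forall y\in\R^d)
\end{equation}
with $\lambda=N/L$. An exact proximal point step of length $\lambda$ also satisfies
(\ref{PI}), so we call it the \emph{proximal inequality with step length $\lambda$}.
It bounds the objective gap, and it shows that the move from $x_0$ to $p$ increases
neither the objective nor the distance to any minimizer. Since the two squared norms
have the same coefficient, it can be applied repeatedly without loss.

Momentum methods are analyzed through a split version of this inequality. For their
methods SVRDA and SADA, Murata and Suzuki \cite{MS} prove
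\begin{equation}\label{split}
\lambda\,\E[P(\widetilde x)-P(x_*)]+\frac12\E\|\widetilde v-x_*\|^2
\le\frac12\|x_0-x_*\|^2
\end{equation}
up to a multiple of the initial objective gap. Here $x_*$ is a minimizer,
$\widetilde x$ comes from a proximal gradient step, and $\widetilde v$ comes from a
dual averaging step. In most momentum methods the second point is only a device of
the proof. Murata and Suzuki treat both points as candidate solutions, because both
are values of a proximal mapping and can be sparse. They observe that $\widetilde v$
is the sparser one and has nearly the same objective value in their experiments, but
they have no bound on that value. They also restart from a mixture of the two
points, chosen according to whether $R$ is strongly convex.

This suggests a question. Is the split in (\ref{split}) necessary? How many gradients
does it take to satisfy (\ref{PI}) with a single point that comes from the proximal
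mapping? We give the following answers.
\begin{itemize}
\item \emph{Exact cost with full gradients.} We construct the single-output proximal
gradient (SOPG) method. With $N$ gradients it satisfies (\ref{PI}) for a step length
$\lambda\sim2N^2/(\varpi^2L)$. For each $N$, no deterministic method achieves a
larger step length. The leading constant is unchanged if (\ref{PI}) is required only
at minimizers, whereas the best step length in (\ref{split}) for $R=0$ is asymptotic
to $N^2/(2L)$.
\item \emph{Finite sums.} We construct the single-output variance reduced (SOVR)
method, which satisfies (\ref{PI}) in expectation after
$O(n\log\log n+\sqrt{n\bar L\lambda})$ component gradients. It can be restarted from
its only output whether or not $R$ is strongly convex.
\end{itemize}
We also show that $\widetilde v$ itself cannot serve as the single output.

\section{Assumptions and notation}

All norms are Euclidean. We work under the following assumptions.

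\begin{assump}\label{a1}
Each $f_i:\R^d\to\R$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$.
\end{assump}
Put $\bar L=\frac1n\sum_iL_i$ and $q_i=L_i/(n\bar L)$. Let $L>0$ be any Lipschitz
constant of $\nabla F$, for instance $\bar L$. For all $u$ and $y$ we have
(see \cite[Theorem 2.1.5]{Nes})
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla F(y)-\nabla F(u)\|^2\le F(y)-F(u)-\ip{\nabla F(u)}{y-u}
\le\frac L2\|y-u\|^2 ,
\end{equation}
and likewise for $f_i$ with $L_i$.

\begin{assump}\label{a2}
The function $R:\R^d\to\R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly
convex, where $\mu=0$ is allowed. For each $a>0$ we can evaluate
$\prox_{aR}(y)=\mathrm{argmin}_x\{aR(x)+\frac12\|x-y\|^2\}$.
\end{assump}

\begin{assump}\label{a3}
Problem (\ref{problem}) has a minimizer $x_*$.
\end{assump}

The \emph{weak proximal inequality} is (\ref{PI}) with $y$ restricted to the
minimizers of $P$. The lemniscate constant is
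\[
\varpi=\int_0^1\frac{dx}{\sqrt{x(1-x^2)}}=2.62205\ldots.
\]
Throughout, $\log\log n$ is to be read as $\log\log(4n)$.

\section{Related work and our contribution}

We first recall the methods of \cite{MS}. For $\mu=0$, stage $s$ starts from
$u_0=v_0=\widetilde v_{s-1}$, where $\widetilde v_0=\widetilde x_0$, and performs
$m_s=2^{s-1}m_1$ updates
\[
v_t=\prox_{\frac t\eta R}\Bigl(v_0-\frac1\eta\sum_{\tau\le t}g_\tau\Bigr),\qquad
x_t=\prox_{\frac1{\eta t}R}\Bigl(u_{t-1}-\frac{g_t}{\eta t}\Bigr),\qquad
u_t=\frac{tx_t+v_t}{t+1}.
\]
It returns $\widetilde x_s=x_{m_s}$ and $\widetilde v_s=v_{m_s}$. The vector $g_t$ is
a variance reduced estimate of $\nabla F(u_{t-1})$, which is exact when $n=1$. The
parameter $\eta$ is $4\bar L$ for SVRDA and $5\max_iL_i$ for SADA. The missing
objective bound for $\widetilde v_s$ is in fact false in this setting.

\begin{prop}\label{vbad}
Let $\eta\in\{4,5\}$ and $m_S\ge22$. There is a problem with $n=d=1$, $L_1=1$ and
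$R=0$, and an initial point $\widetilde x_0\ne x_*$, such that
$P(\widetilde v_S)-P(x_*)\ge\frac1{98}|\widetilde x_0-x_*|^2$.
\end{prop}

\begin{proof}
Let $F(0)=0$ and $F'(x)=\min\{x,\eta\}$, so that $x_*=0$. Put $m=m_S$ and
$\widetilde x_0=\eta+\frac{m+1}2+\sum_{s<S}m_s$. As long as all query points of a
stage are at least $\eta$, induction on $t$ gives
\[
v_t=v_0-t,\qquad x_t=v_0-\frac{t+1}2,\qquad u_t=v_0-\frac t2-\frac t{t+1}.
\]
Hence every stage $s\le S$ starts at some $v_0\ge\eta+\frac{m+1}2$, and its query
points $u_0,\dots,u_{m_s-1}$ are indeed at least $\eta$. Since
$\eta+\frac12\le m/4$, we get $\widetilde v_S=\eta+\frac12-\frac m2\le-m/4$ and
$\widetilde x_0\le7m/4$. Thus $F(\widetilde v_S)\ge m^2/32\ge\widetilde x_0^2/98$.
\end{proof}

Inequalities of the form (\ref{split}) also underlie FISTA \cite{BT} and the
accelerated finite-sum methods Katyusha \cite{AZ} and VRADA \cite{SJM}. They are the
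reason that the inner solver of gradient sliding \cite{Lan} returns two points.
Inequality (\ref{PI}) itself is equivalent to
$(x_0-p)/\lambda\in\partial_\epsilon P(p)$ with $\epsilon=\|p-x_0\|^2/(2\lambda)$.
This is the limiting case, with zero residual vector, of the relative error criterion
of Solodov and Svaiter \cite{SS}. Criteria that allow a residual vector are
established for FISTA-type methods in \cite{KMM}. Fercoq and Qu \cite{FQ} use the
fact that the FISTA iterate is an average of the auxiliary iterates to show that,
under quadratic growth, its distance to the solutions contracts after any number of
steps.

Exact minimax results, obtained through performance estimation \cite{DTe}, are known
for each of the two terms separately. For the objective gap, the optimized gradient
method (OGM) \cite{KF} is optimal among deterministic methods \cite{Dro}, and OptISTA
\cite{JDR} is its composite counterpart. For the distance under strong convexity, the
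corresponding methods are ITEM \cite{TD} and Prox-ITEM \cite{UTDT}. We use two facts
for comparison, both with $R=0$. The potential function of OGM gives (\ref{split})
with $\lambda\sim N^2/(2L)$ \cite{KF,PPR}. Conversely, in large dimension every
deterministic method has a worst-case objective gap of at least
$(1+o(1))L\|x_0-x_*\|^2/N^2$ after $N$ queries \cite{Dro}. So $N^2/(2L)$ is
asymptotically the best step length for two outputs.

The lemniscate constant entered optimization with the method of Kim, Ryu and
Das Gupta \cite{KRD} for reducing the gradient norm of a smooth function. Our weights
lead to the same elliptic integral as theirs. Grimmer, Jo and Park \cite{GJP} prove
that their method is optimal among fixed-step methods. Our criterion is different,
our method allows a regularizer, and our lower bound covers all deterministic
methods, including adaptive ones. We know of no earlier determination of the
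complexity of (\ref{PI}) or of its weak form. Table \ref{table} gives a summary.

Several of our tools are borrowed. SOPG handles $R$ as OptISTA does, by running one
proximal sequence with long steps and adding its subgradients to the gradients; see
also \cite{BA}. The lower bound follows the zero-chain approach of \cite{Dro,DTa} and
the resisting oracle of \cite{NY}. SOVR uses the coupling of Katyusha and the weight
schedule of VRADA. Its analysis combines the averaging idea of \cite{FQ} with
comparison against past iterates, as in \cite{SZ}. The new ingredients are the weights
and identities behind SOPG, the matching hard instance, and Lemma \ref{merge}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
Method & Points in the bound & Component gradients & Lower bound\\\hline
GD & one & $n\lceil L\lambda\rceil$ & \\
SVRDA \cite{MS} & two & $O(n\log(\bar L\lambda)+\bar L\lambda)$ & \\
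OGM, $R=0$ \cite{KF} & two & $\sim\sqrt2\,n\sqrt{L\lambda}$ & same constant\\
VRADA \cite{SJM} & two & $O(n\log\log n+\sqrt{n\lambda\max_iL_i})$ & \\\hline
\textbf{SOPG} & one & $\sim(\varpi/\sqrt2)\,n\sqrt{L\lambda}$ & exact match\\
\textbf{SOVR} & one & $O(n\log\log n+\sqrt{n\bar L\lambda})$ & second term\\\hline
\end{tabular}
\caption{Cost of reaching a large step length $\lambda$. The SVRDA inequality has an
additional initial-gap term. The lower bounds for OGM and SOPG refer to deterministic
methods that use full gradients.}\label{table}
\end{table}

\section{Algorithm description}

\subsection{The SOPG method}

The method has a parameter $\theta\in\{0,1\}$. The main case is $\theta=1$. The case
$\theta=0$ is for the weak inequality with $R=0$. For $A\ge1$ and $0\le s\le A$,
define
\[
\kappa=1+\frac\theta A,\qquad Y(s)=\kappa s-\theta,\qquad
B(s)=\sqrt{A+2A(A-s)-\kappa(A-s)^2}.
\]
For a partition $0=A_0<A_1<\dots<A_N=A$, write
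\[
Y_t=Y(A_t),\qquad B_t=B(A_t),\qquad a_t=A_t-A_{t-1},\qquad b_t=B_{t-1}-B_t .
\]
We call the partition \emph{admissible} if
\begin{equation}\label{chord}
\kappa a_t^2+b_t^2=2A_t\qquad(t=1,\dots,N).
\end{equation}
Geometrically, the points $(Y_t/\sqrt\kappa,B_t)$ lie on a circle, and (\ref{chord})
prescribes the lengths of the chords between them.

\begin{lem}\label{weights}
For every $N\ge1$ and $\theta\in\{0,1\}$ there is an admissible partition. Its
endpoint satisfies $A\ge2N^2/\varpi^2-2$, and $A/N^2\to2/\varpi^2$ as $N\to\infty$.
\end{lem}

Appendix \ref{appA} contains the proof, which also shows how to compute the partition
by bisection on $A$. The method is stated in Algorithm \ref{sopg}. Each iteration
uses one gradient, one proximal mapping and $O(d)$ memory, and the output is the last
proximal iterate. As in OptISTA, $N$ must be fixed in advance, and the query points
may lie outside the domain of $R$.

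\begin{algorithm}[h]
\caption{SOPG}\label{sopg}
\begin{algorithmic}
\REQUIRE $x_0\in\R^d$, $L$, $\theta$, an admissible partition $A_0<\dots<A_N$
\STATE $v_0=x_0$, $z_0=0$
\FOR{$t=1$ to $N$}
\STATE $u_t=x_0+\bigl(Y_t(v_{t-1}-x_0)+B_tz_{t-1}\bigr)/A_t$
\STATE $v_t=\prox_{(a_t/L)R}\bigl(v_{t-1}-(a_t/L)\nabla F(u_t)\bigr)$
\STATE $z_t=z_{t-1}+(b_t/a_t)(v_{t-1}-v_t)$
\ENDFOR
\ENSURE $p=v_N$
\end{algorithmic}
\end{algorithm}

\subsection{The SOVR method}

Algorithm \ref{sovr} uses the gradient estimator and the sampling distribution of
SVRDA. Its weights $a_t$ differ from those of SOPG and depend only on $n$. It keeps a
weighted average $\bar v_t$ internally and ends with one full proximal gradient step,
so its output also comes from the proximal mapping.

\begin{algorithm}[h]
\caption{SOVR}\label{sovr}
\begin{algorithmic}
\REQUIRE $x_0\in\R^d$, $\eta\ge\bar L$, an integer $S\ge0$
\STATE $t=1$, $a_1=A_1=1$,
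$v_1=\bar v_1=\prox_{R/\eta}\bigl(x_0-\nabla F(x_0)/\eta\bigr)$
\FOR{$s=1$ to $S$}
\STATE $\widetilde x=\bar v_t$, $c=A_t/n$, $a=\sqrt{c/2}$
\FOR{$k=1$ to $n$}
\STATE $t\leftarrow t+1$, $a_t=a$, $A_t=A_{t-1}+a$,
$u_t=(c\widetilde x+av_{t-1})/(c+a)$
\STATE draw $i$ with probability $q_i$
\STATE $g_t=(\nabla f_i(u_t)-\nabla f_i(\widetilde x))/(nq_i)+\nabla F(\widetilde x)$
\STATE $v_t=\prox_{(a/\eta)R}\bigl(v_{t-1}-(a/\eta)g_t\bigr)$,
$\bar v_t=(A_{t-1}\bar v_{t-1}+av_t)/A_t$
\ENDFOR
\ENDFOR
\ENSURE $p=\prox_{R/\eta}\bigl(\bar v_T-\nabla F(\bar v_T)/\eta\bigr)$, where $T=nS+1$
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

\subsection{Convergence analysis and optimality of SOPG}

In the next two theorems, $A$ is the endpoint of any admissible partition for the
given $N$ and $\theta$.

\begin{thm}\label{upper}
Let Assumptions \ref{a1} and \ref{a2} hold. If $\theta=1$, the output of SOPG
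satisfies
\[
\frac AL\,[P(p)-P(y)]+\frac12\|p-y\|^2\le\frac12\|x_0-y\|^2\qquad(\forall y\in\R^d).
\]
If $\theta=0$ and $R=0$, the same inequality holds for every minimizer $y$ of $F$.
\end{thm}

\begin{thm}\label{lower}
Let $d\ge2N+2$, $R=0$ and $\lambda>A/L$. Consider any deterministic method that is
given $x_0$, obtains $F$ and $\nabla F$ at no more than $N$ adaptively chosen points,
and returns a point $p$. Then there are an $L$-smooth convex function $F$ that has a
minimizer and a point $y$ for which (\ref{PI}) fails. If $\theta=0$, then $y$ can be
taken to be a minimizer of $F$.
\end{thm}

The proofs are in Appendices \ref{appB} and \ref{appC}. Together they settle the
question for full gradients.

\begin{cor}[the cost of a single output]\label{price}
The endpoint $A$ is determined by $N$ and $\theta$; call it $\Lambda_N^\theta$. For
deterministic methods with $N$ queries to $(F,\nabla F)$ in dimension $d\ge2N+2$, the
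largest step length that can be guaranteed is
\begin{enumerate}
\item[(a)] exactly $\Lambda_N^1/L$ for the proximal inequality, both for general $R$
and for $R=0$;
\item[(b)] exactly $\Lambda_N^0/L$ for the weak proximal inequality with $R=0$;
\item[(c)] between these two values for the weak proximal inequality with general $R$.
\end{enumerate}
In all three cases it is $(2/\varpi^2+o(1))N^2/L$.
\end{cor}

Here $2/\varpi^2=0.2909\ldots$, compared with $1/2$ for two outputs and $R=0$. To
reach a given large $\lambda$, one output thus needs $\varpi/2+o(1)$ times as many
gradients. The first values are $\Lambda_1^1=1$, which is the usual proximal gradient
step, $\Lambda_2^1\approx3.383$, and $\Lambda_1^0=(1+\sqrt5)/2$.

\begin{proof}
If there were two endpoints $A<A'$, Theorem \ref{upper} for $A'$ would contradict
Theorem \ref{lower} for $A$. Parts (a) and (b) restate the two theorems. Part (c)
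follows from Theorem \ref{upper} with $\theta=1$ and Theorem \ref{lower} with
$\theta=0$. Lemma \ref{weights} gives the asymptotics.
\end{proof}

\subsection{Convergence analysis of SOVR}

With the weights of Algorithm \ref{sovr}, put
$\Theta_S=1+A_T^{-1}\sum_{t=1}^Ta_tA_t$. This number depends only on $n$ and $S$.

\begin{thm}\label{stoch}
Let Assumptions \ref{a1} and \ref{a2} hold. With $\lambda=\Theta_S/\eta$, the output
of SOVR satisfies
\[
\lambda\,\E[P(p)-P(y)]+\frac12\E\|p-y\|^2\le\frac12\|x_0-y\|^2\qquad(\forall y\in\R^d).
\]
Every $\lambda>0$ is obtained from a choice of $S$ and $\eta\ge\bar L$ for which the
gradient complexity is $O(n\log\log n+\sqrt{n\bar L\lambda})$.
\end{thm}

\begin{rem}
The inequality implies an expected objective gap of at most
$\varepsilon=\|x_0-x_*\|^2/(2\lambda)$. So the second term of the complexity matches
the lower bound $\Omega(n+\sqrt{n\bar L\|x_0-x_*\|^2/\varepsilon})$ for randomized
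methods in high dimension \cite{WS}.
\end{rem}

The proof is in Appendix \ref{appD}. We now restart the method from its output. Let
$p_0=x_0$, and let $p_k$ be the output of SOVR started at $p_{k-1}$ with step length
$\lambda_k$. Nothing else is passed from one call to the next.

\begin{cor}[strongly convex regularizer]
Let Assumptions \ref{a1}--\ref{a3} hold with $\mu>0$, and let $\lambda_k=\lambda>0$
be arbitrary. Then
\[
\E\|p_K-x_*\|^2\le\frac{\|x_0-x_*\|^2}{(1+\lambda\mu)^K},\qquad
\E[P(p_K)-P(x_*)]\le\frac{\|x_0-x_*\|^2}{2\lambda(1+\lambda\mu)^{K-1}}.
\]
\end{cor}

Linear convergence therefore needs no knowledge of $\mu$. With $\lambda=1/\mu$ the
gradient complexity is $O((n\log\log n+\sqrt{n\bar L/\mu})\log\frac1\varepsilon)$,
which is that of Katyusha except for the factor $\log\log n$.

\begin{proof}
Apply Theorem \ref{stoch} with $y=x_*$ to each call and use
$P(p_k)-P(x_*)\ge\frac\mu2\|p_k-x_*\|^2$. This gives the first bound. For the second,
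drop the distance term in the last call.
\end{proof}

\begin{cor}[general convex regularizer]
Let Assumptions \ref{a1}--\ref{a3} hold, and let
$\lambda_k=4^kn(\log\log n)^2/\bar L$. Then $(P(p_k))_{k\ge1}$ and
$(\|p_k-x_*\|^2)_{k\ge0}$ are supermartingales,
\[
\sum_{k\ge1}\lambda_k\,\E[P(p_k)-P(x_*)]\le\frac12\|x_0-x_*\|^2,
\]
and $p_k$ converges almost surely to a minimizer. The gradient complexity for
$\E[P(p_K)-P(x_*)]\le\varepsilon$ is
$O(n\log\log n+\sqrt{n\bar L\|x_0-x_*\|^2/\varepsilon})$.
\end{cor}

This is the complexity of VRADA. Here it is attained along one sequence of proximal
outputs whose objective and squared distance both decrease in conditional expectation.

\begin{proof}
Apply Theorem \ref{stoch} conditionally on the earlier calls, with $y=p_{k-1}$ and
with $y=x_*$. This gives the two supermartingales, and summing over $k$ gives the
displayed bound. Call $k$ costs $O(\sqrt{n\bar L\lambda_k})$ gradients and these
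costs grow geometrically, which gives the complexity.

Almost surely, $P(p_k)\to P(x_*)$ and $\|p_k-y\|$ converges for all $y$ in a
countable dense set of minimizers, hence for all minimizers. The sequence is then
bounded, and a cluster point $y$ is a minimizer because $P$ is closed. For this $y$
the limit of $\|p_k-y\|$ is zero.
\end{proof}

\section{Conclusion and future work}

The two guarantees that SVRDA and SADA assign to two outputs can be carried by one
proximal output at an accelerated rate. With full gradients, we found the best
deterministic step length for every $N$. For $R=0$, a single output costs
asymptotically $\varpi/2$ times as many gradients as two. For finite sums, SOVR has
the same order of complexity as VRADA.

Three questions remain open here. The exact lower bound is proved only for
deterministic methods. We have not optimized the constant for finite sums. Finally,
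Proposition \ref{vbad} rules out $\widetilde v_s$, but we have not decided whether
the output $\widetilde x_s$ of the unmodified SVRDA satisfies a single-output
inequality for general $R$.

\appendix

\section{Proof of Lemma \ref{weights}}\label{appA}

Direct computation gives
\begin{equation}\label{ellipse}
(B^2)'=-2Y,\qquad \kappa B^2+Y^2=A(A+\kappa),\qquad Y(A)=A,\qquad B(A)=\sqrt A,
\end{equation}
and, for $0\le x\le1$,
\begin{equation}\label{scaled}
B(Ax)^2=A^2(1-x^2)+A\bigl(1-\theta(1-x)^2\bigr).
\end{equation}
So $B$ is positive and strictly concave on $[0,A]$, and $(Y(s)/\sqrt\kappa,B(s))$
moves monotonically along an upper semicircle.

\begin{proof}[Proof of Lemma \ref{weights}]
\emph{Existence.} The squared chord length $c(r,s)=\kappa(s-r)^2+(B(r)-B(s))^2$ is
strictly decreasing in $r\in[0,s]$. Define
\[
(A_{\min},s_A)=\Bigl(1,\ \frac{2A}{A+1}\Bigr)\ \text{ if }\theta=1,\qquad
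(A_{\min},s_A)=\Bigl(\frac{1+\sqrt5}2,\ \frac{2(A^2+A)}{A^2+A+1}\Bigr)
\ \text{ if }\theta=0.
\]
For $A\ge A_{\min}$ we have $s_A\le A$, with equality at $A_{\min}$. The function
\begin{equation}\label{first}
c(0,s)-2s=2B(0)\bigl(B(0)-B(s)\bigr)-2(1-\theta)s
\end{equation}
is strictly convex and vanishes at $0$ and $s_A$. It is therefore positive on
$(s_A,A]$.

For $s\in[s_A,A]$, let $T_A(s)$ be the unique $r\in[0,s)$ with $c(r,s)=2s$. For
$s<s_A$, let $T_A(s)=s-s_A$. This map is jointly continuous in $(A,s)$, and
$0<s-T_A(s)\le2\sqrt A$. The $N$-fold iterate $T_A^N(A)$ is at most $0$ for
$A=A_{\min}$ and is positive for $A>4N^2$, so it vanishes for some $A$. Put
$A_t=T_A^{N-t}(A)$. These numbers increase strictly from $0$ to $A$. For $t\ge1$, the
inequality $T_A(A_t)\ge0$ forces $A_t\ge s_A$, and so (\ref{chord}) holds.

\emph{Size of $A$.} A chord is no longer than its arc, and $s\le A_t$ on
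$[A_{t-1},A_t]$. By (\ref{ellipse}) we have $\kappa+B'^2=A(A+\kappa)/B^2$. Using
(\ref{scaled}), we obtain
\[
N=\sum_{t=1}^N\sqrt{\frac{\kappa a_t^2+b_t^2}{2A_t}}
\le\int_0^A\sqrt{\frac{\kappa+B'(s)^2}{2s}}\,ds\le\varpi\sqrt{\frac{A+\kappa}2}.
\]
Since $\kappa\le2$, this gives $A\ge2N^2/\varpi^2-2$. In particular $A\to\infty$.

By the mean value theorem, there are $s_t\in(A_{t-1},A_t)$ with
\[
\frac N{\sqrt A}=\sum_{t=1}^N\frac{a_t}A\sqrt{\frac{\kappa+B'(s_t)^2}{2A_t/A}} .
\]
The mesh satisfies $a_t/A\le\sqrt{2/A}\to0$, and $\kappa+B'(Ax)^2\to1/(1-x^2)$
uniformly on each interval $[\epsilon,1-\epsilon]$. Keeping only the terms in this
interval gives
$\liminf N/\sqrt A\ge\int_\epsilon^{1-\epsilon}(2x(1-x^2))^{-1/2}dx$. Letting
$\epsilon\to0$ yields $\limsup A/N^2\le2/\varpi^2$.
\end{proof}

The next two appendices use the following properties of the weights.

\begin{lem}\label{facts}
For every admissible partition and $1\le t\le N$:
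\begin{enumerate}
\item[(a)] $Y_t>0$. If $\theta=1$, then $b_1=0$. In all other cases $b_t>0$.
\item[(b)] The ratios $\tau_t=b_t/a_t$ increase, and $B_tb_{t+1}>Y_ta_{t+1}$ for
$t<N$.
\item[(c)] $Y_ta_t-B_tb_t=A_t$.
\item[(d)] $Y_t(\kappa a_t-1)=\kappa b_tB_t+\theta$, and hence $\kappa a_t>1$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\theta=1$, then (\ref{chord}) for $t=1$ and (\ref{first}) give $B_1=B_0$. Hence
$A_1=2/\kappa$ and $Y_1=1$. If $\theta=0$, then $Y(s)=s$. Part (a) follows because
$B'=-Y/B$. Part (b) is the strict concavity of $B$. For (c), write
$B_{t-1}^2-B_t^2$ both as $2Y_ta_t-\kappa a_t^2$ and as $2B_tb_t+b_t^2$, and use
(\ref{chord}). For (d), multiply (c) by $\kappa$, use $\kappa A_t=Y_t+\theta$, and
apply (a).
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{appB}

After a translation and division of $P$ by $L$, we may assume that $x_0=0$ and $L=1$.
We begin with algebraic identities that are also needed for the lower bound.

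\begin{lem}\label{alg}
Let $G_1,\dots,G_N$ be arbitrary vectors. Put $v_0=z_0=x_0=0$ and, for $1\le t\le N$,
\[
v_t=-\sum_{i\le t}a_iG_i,\qquad z_t=\sum_{i\le t}b_iG_i,\qquad
x_t=\frac{Y_tv_{t-1}+B_tz_{t-1}}{A_t}-G_t .
\]
Put $d_t=A_tx_t-A_{t-1}x_{t-1}$ and $G_{N+1}=v_N-x_N$. Then
\begin{gather}
G_{N+1}=-z_N/\sqrt A,\qquad d_t=A_tG_t+\kappa a_tv_t-b_tz_t,\label{id1}\\
\sum_{t=1}^N\ip{G_t}{d_t}+\frac\kappa2\|v_N\|^2+\frac A2\|G_{N+1}\|^2=0.\label{id2}
\end{gather}
\end{lem}

\begin{proof}
By Lemma \ref{facts}(c), $A_tx_t=Y_tv_t+B_tz_t$, and this also holds for $t=0$. The
case $t=N$ is the first identity. Subtracting the case $t-1$ from the definition of
$A_tx_t$ gives
\[
d_t=-A_tG_t+\kappa a_tv_{t-1}-b_tz_{t-1}.
\]
By (\ref{chord}), this is equivalent to the second identity. Averaging the two
expressions for $d_t$ gives
$d_t=\frac{\kappa a_t}2(v_t+v_{t-1})-\frac{b_t}2(z_t+z_{t-1})$. Therefore
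\[
\ip{G_t}{d_t}=-\frac\kappa2\bigl(\|v_t\|^2-\|v_{t-1}\|^2\bigr)
-\frac12\bigl(\|z_t\|^2-\|z_{t-1}\|^2\bigr).
\]
Summing over $t$ proves (\ref{id2}).
\end{proof}

The next lemma supplies the multipliers for the regularizer.

\begin{lem}\label{flow}
Let $\theta=1$. In the notation of Lemma \ref{alg}, define
$D_t=d_t-A_t(G_t-G_{t+1})-\frac{a_t}Av_N$. There are numbers $\pi_{ti}\ge0$
$(1\le t,i\le N)$, depending only on the partition, such that
\[
D_t=a_tv_t+\sum_i\pi_{ti}(v_t-v_i),\qquad
\sum_t\Bigl[a_tr_t+\sum_i\pi_{ti}(r_t-r_i)\Bigr]=Ar_N\quad(\forall r\in\R^N).
\]
\end{lem}

\begin{proof}
By (\ref{id1}) and $\kappa=1+1/A$,
\[
D_t-a_tv_t=\frac{a_t}A(v_t-v_N)-b_tz_t+A_tG_{t+1}.
\]
Since $\tau_1=0$, summation by parts gives
\[
-z_t=\sum_{i\le t}\tau_i(v_i-v_{i-1})=\sum_{i=1}^{t-1}(\tau_{i+1}-\tau_i)(v_t-v_i).
\]
Moreover, $G_{t+1}=(v_t-v_{t+1})/a_{t+1}$ for $t<N$, and $G_{N+1}=-z_N/\sqrt A$. All
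coefficients are nonnegative by Lemma \ref{facts}, which proves the first claim.

Next, $\sum_tA_t(G_t-G_{t+1})=-v_N-AG_{N+1}$, so $\sum_tD_t=Ax_N+AG_{N+1}=Av_N$. The
vectors $G_t$, and hence $v_1,\dots,v_N$, are arbitrary. In dimension one, the choice
$v_t=r_t$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $g_t=\nabla F(u_t)$ and $G_t=(v_{t-1}-v_t)/a_t$. Then
$\xi_t=G_t-g_t\in\partial R(v_t)$, and Lemma \ref{alg} applies with $x_t=u_t-G_t$.
Define
\[
w_t=u_t-g_t=x_t+\xi_t,\quad h_t=F(u_t)-\tfrac12\|g_t\|^2,\quad
\bar g=\frac1A\sum_ta_tg_t,\quad\bar\xi=\frac1A\sum_ta_t\xi_t .
\]
Terms multiplied by $A_0=0$ are understood to vanish.

Fix $y$ and put $g=\nabla F(y)$. The inequalities (\ref{smooth}) can be written as
\begin{align*}
h_t&\le F(y)-\tfrac12\|g\|^2+\ip{g_t}{w_t-y+g},\\
h_t&\le h_{t-1}+\ip{g_t}{w_t-w_{t-1}}\qquad(t\ge2),\\
F(v_N)&\le h_N+\tfrac12\|v_N-w_N\|^2 .
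\end{align*}
Multiply them by $a_t$, $A_{t-1}$ and $A$, respectively, and add them all. The values
$h_t$ cancel, leaving
\begin{equation}\label{Fpart}
\begin{split}
A[F(v_N)-F(y)]\le{}&\sum_t\ip{g_t}{A_tw_t-A_{t-1}w_{t-1}}+\frac A2\|v_N-w_N\|^2\\
&-A\ip{\bar g}y+A\Bigl(\ip{\bar g}g-\frac12\|g\|^2\Bigr).
\end{split}
\end{equation}

Suppose first that $\theta=0$, $R=0$ and $y$ is a minimizer. Then $g=0$, $\xi_t=0$
and $A\bar g=-v_N$. By (\ref{id2}), the right side of (\ref{Fpart}) equals
$\ip{v_N}y-\frac12\|v_N\|^2$, which is the claim.

Now let $\theta=1$, and assume without loss of generality that $R(y)<\infty$. The
last term of (\ref{Fpart}) is at most $\frac A2\|\bar g\|^2$. Apply Lemma \ref{flow}
with $r_t=R(v_t)$. The subgradient inequalities
$R(v_t)-R(y)\le\ip{\xi_t}{v_t-y}$ and $R(v_t)-R(v_i)\le\ip{\xi_t}{v_t-v_i}$ give
\[
A[R(v_N)-R(y)]\le\sum_t\ip{\xi_t}{D_t}-A\ip{\bar\xi}y .
\]
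Add this to (\ref{Fpart}) and use $A(\bar g+\bar\xi)=-v_N$. With
$\Delta_t=A_t\xi_t-A_{t-1}\xi_{t-1}$, we obtain
$A[P(v_N)-P(y)]+\frac12\|v_N\|^2-\ip{v_N}y\le\Psi$, where
\[
\Psi=\sum_t\ip{G_t-\xi_t}{d_t+\Delta_t}+\frac A2\|G_{N+1}-\xi_N\|^2
+\frac A2\Bigl\|\frac{v_N}A+\bar\xi\Bigr\|^2+\sum_t\ip{\xi_t}{D_t}+\frac12\|v_N\|^2 .
\]
We sort $\Psi$ by its degree in $(\xi_1,\dots,\xi_N)$. The part of degree zero
vanishes by (\ref{id2}). The part of degree one is
\[
\sum_t\Bigl\langle\xi_t,\ A_t(G_t-G_{t+1})-d_t+\frac{a_t}Av_N+D_t\Bigr\rangle,
\]
which vanishes by the definition of $D_t$. The part of degree two is
\[
-\sum_t\ip{\xi_t}{\Delta_t}+\frac A2\|\xi_N\|^2+\frac A2\|\bar\xi\|^2
=-\frac12\sum_{t\ge2}A_{t-1}\|\xi_t-\xi_{t-1}\|^2-\frac12\sum_ta_t\|\xi_t-\bar\xi\|^2 .
\]
Hence $\Psi\le0$, as required.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{appC}

Again let $x_0=0$ and $L=1$. Let $e_1,\dots,e_{N+1}$ be the standard basis of
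$\R^{N+1}$, and put $V_t=\mathrm{span}(e_1,\dots,e_t)$ and $V_0=\{0\}$. We first
construct the gradients of the hard instance.

\begin{lem}\label{gram}
There are vectors $G_1,\dots,G_N\in\R^{N+1}$ and positive numbers
$\delta_1,\dots,\delta_N$ with the following properties. Here $v_N$ and $G_{N+1}$ are
defined as in Lemma \ref{alg}, and $r=\kappa v_N+AG_{N+1}$.
\begin{enumerate}
\item[(a)] $\mathrm{span}(G_1,\dots,G_t)=V_t$ for $t\le N$.
\item[(b)] If $t<i\le N+1$, then $G_t-G_i\perp V_{t-1}$ and
$\ip{G_t-G_i}{G_t}=\delta_t$.
\item[(c)] The numbers $\phi_t=-\ip{G_t}r$ $(t\le N)$ satisfy
$\phi_t-\phi_{t+1}=\delta_t$ for $t<N$.
\item[(d)] $\ip{G_{N+1}}{v_N}\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\chi_t=\kappa a_tB_t+b_tY_t=\kappa a_tB_{t-1}+b_tY_{t-1}$. By Lemma \ref{facts},
$\chi_t>B_t>0$. Define $\delta_1=1$, $\beta_1=b_1/B_0$ and, for $t<N$,
\[
\delta_{t+1}=\delta_t\,\frac{\chi_t-B_t}{\chi_{t+1}}>0,\qquad
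\beta_{t+1}=\beta_t+\frac{b_{t+1}\delta_{t+1}-b_t\delta_t}{B_t}.
\]
Lemma \ref{facts}(b) and (d) give
\begin{align*}
\chi_{t+1}(b_{t+1}\delta_{t+1}-b_t\delta_t)
&=\delta_tB_t\bigl[b_{t+1}(\kappa a_t-1)-\kappa a_{t+1}b_t\bigr]\\
&>\delta_ta_{t+1}\bigl[Y_t(\kappa a_t-1)-\kappa b_tB_t\bigr]
=\theta\delta_ta_{t+1}\ge0 .
\end{align*}
Thus $0\le\beta_1<\beta_2<\dots<\beta_N$. We also have
\begin{equation}\label{second}
\kappa(a_{t+1}\delta_{t+1}-a_t\delta_t)+Y_t(\beta_{t+1}-\beta_t)
=\frac{\chi_{t+1}\delta_{t+1}-\chi_t\delta_t}{B_t}=-\delta_t .
\end{equation}

Let $\Gamma$ be the $N\times N$ matrix with entries
$\Gamma_{ij}=\delta_i\mathbf 1_{\{i=j\}}-\beta_{\min(i,j)}$. For any $c\in\R^N$,
\begin{equation}\label{diff}
(\Gamma c)_{t+1}-(\Gamma c)_t
=c_{t+1}\delta_{t+1}-c_t\delta_t-(\beta_{t+1}-\beta_t)\sum_{i>t}c_i .
\end{equation}
Take $c=b=(b_1,\dots,b_N)$. Since $\sum_{i>t}b_i=B_t-\sqrt A$, the right side is
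$\sqrt A(\beta_{t+1}-\beta_t)$. Also
$(\Gamma b)_1=b_1-\beta_1(B_0-\sqrt A)=\sqrt A\beta_1$. Hence
$\Gamma b=\sqrt A\,\beta$.

The off-diagonal entries of $\Gamma$ are nonpositive. If $\theta=0$, then $b$ and
$\Gamma b$ have positive entries. So $\mathrm{diag}(b)\,\Gamma\,\mathrm{diag}(b)$ is
strictly diagonally dominant with positive diagonal, and $\Gamma$ is positive
definite. If $\theta=1$, then $b_1=\beta_1=0$. The first row of $\Gamma$ is then
$(1,0,\dots,0)$, and the same argument applies to the remaining block.

A Cholesky factorization now gives vectors $G_1,\dots,G_N$ that have Gram matrix
$\Gamma$ and satisfy (a). By (\ref{id1}),
$\ip{G_{N+1}}{G_t}=-(\Gamma b)_t/\sqrt A=-\beta_t$. Therefore
$\ip{G_i}{G_t}=-\beta_t$ whenever $t<i\le N+1$. This gives (b), and it gives (d)
because $\ip{G_{N+1}}{v_N}=\sum_ta_t\beta_t$. Finally,
$\phi_t=\kappa(\Gamma a)_t+A\beta_t$ with $a=(a_1,\dots,a_N)$. By (\ref{diff}) and
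$A-\kappa(A-A_t)=Y_t$, the difference $\phi_{t+1}-\phi_t$ is the left side of
(\ref{second}). This proves (c).
\end{proof}

Next we construct the function.

\begin{lem}\label{hard}
For every sufficiently small $\gamma>0$, there are a $1$-smooth convex function $F_0$
on $\R^{N+1}$ that has a minimizer and a point $y$, which is a minimizer if
$\theta=0$, such that:
\begin{enumerate}
\item[(a)] if $x\in V_{t-1}$ and $t\le N$, then $\nabla F_0(x)\in V_t$;
\item[(b)] $(A+\gamma)[F_0(p)-F_0(y)]+\frac12\|p\|^2-\ip py>0$ for every $p\in V_N$.
\end{enumerate}
\end{lem}

\begin{proof}
Use the objects of Lemma \ref{gram} and put $\phi_{N+1}=\phi_N-\delta_N$. For
$\epsilon>0$, define
\[
\ell_t(w)=\phi_t+\ip{G_t}w\quad(t\le N),\qquad
\ell_{N+1}(w)=\phi_{N+1}+\ip{G_{N+1}+\epsilon e_{N+1}}w,
\]
\[
H=\max\{0,\ell_1,\dots,\ell_{N+1}\},\qquad
F_0(x)=\min_w\Bigl\{H(w)+\frac12\|x-w\|^2\Bigr\}.
\]
As a Moreau envelope, $F_0$ is convex and $1$-smooth, and
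$\nabla F_0(x)=x-\prox_H(x)$.

For large $M$, the point $r'=r-Me_{N+1}$ satisfies $\ell_t(r')=0$ for $t\le N$ and
$\ell_{N+1}(r')\le0$. So $H(r')=0$, and $r'$ minimizes $F_0$. Set
\[
y=r'-\frac\theta Av_N=v_N+AG_{N+1}-Me_{N+1}.
\]
Taking $w=r'$ in the definition of $F_0$ gives $F_0(y)\le\theta\|v_N\|^2/(2A^2)$.

(a) Let $H_t=\max\{0,\ell_1,\dots,\ell_t\}$ and $w=\prox_{H_t}(x)$. Then
$w=x-\sum_{i\le t}c_iG_i\in V_t$, with $c_i\ge0$ and $\sum_ic_i\le1$. For $i>t$,
Lemma \ref{gram} gives
\[
\ell_t(w)-\ell_i(w)=\phi_t-\phi_i-c_t\delta_t\ge0 .
\]
Thus $H(w)=H_t(w)$. Since $H\ge H_t$ everywhere, $w=\prox_H(x)$, and so
$\nabla F_0(x)=x-w\in V_t$.

(b) We first compute $\phi_{N+1}$. In Lemma \ref{alg} we have $x_t\in-G_t+V_{t-1}$,
so $\ip{G_t-G_{t+1}}{x_t}=-\delta_t$. Summation by parts gives
\begin{align*}
\sum_t\ip{G_t}{d_t}&=-\sum_tA_t\delta_t+A\ip{G_{N+1}}{v_N-G_{N+1}},\\
\sum_tA_t\delta_t&=\sum_ta_t\phi_t-A\phi_{N+1}
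=\kappa\|v_N\|^2+A\ip{v_N}{G_{N+1}}-A\phi_{N+1}.
\end{align*}
Comparing with (\ref{id2}), we find
$A\phi_{N+1}=\frac\kappa2\|v_N\|^2+\frac A2\|G_{N+1}\|^2$.

Let $p\in V_N$. From $H\ge\ell_{N+1}$ we get
$F_0(p)\ge\phi_{N+1}+\ip{G_{N+1}}p-\frac12\|G_{N+1}\|^2-\frac12\epsilon^2$. Hence
\[
F_0(p)-F_0(y)\ge\frac{\|v_N\|^2}{2A}+\ip{G_{N+1}}p-\frac{\epsilon^2}2 .
\]
Since $\ip py=\ip p{v_N+AG_{N+1}}$, the expression in (b) is at least
\[
\frac12\|p-v_N\|^2+\gamma\Bigl(\frac{\|v_N\|^2}{2A}+\ip{G_{N+1}}p\Bigr)
-\frac{(A+\gamma)\epsilon^2}2 .
\]
Minimizing over $p$ and using Lemma \ref{gram}(d), we bound this from below by
\[
\gamma\,\frac{\|v_N\|^2}{2A}-\frac{\gamma^2}2\|G_{N+1}\|^2
-\frac{(A+\gamma)\epsilon^2}2 .
\]
The vectors $G_1,\dots,G_N$ are linearly independent, so $v_N\ne0$. The bound is
therefore positive if we choose first $\gamma$ and then $\epsilon$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
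Suppose that a method guarantees the step length $\lambda$ in either form of the
inequality, and let $0<\lambda'<\lambda$. Running it on $(\lambda'/\lambda)F$, which
is $1$-smooth and has the same minimizers, guarantees $\lambda'$. It is thus enough
to treat $\lambda=A+\gamma$ with $\gamma$ as in Lemma \ref{hard}. We may also assume
that the method makes exactly $N$ queries $u_1,\dots,u_N$.

We take $F(x)=F_0(U^\top x)$, and choose the orthonormal columns $o_1,\dots,o_{N+1}$
of $U$ while the method runs. When $u_t$ is queried, choose $o_t$ orthogonal to
$u_1,\dots,u_t$ and to the earlier columns. When $p$ is returned, choose $o_{N+1}$
orthogonal to $p$, to all queries and to the earlier columns. This is possible because
$d\ge2N+2$.

By construction, $U^\top u_t$ lies in $V_{t-1}$ and depends only on
$o_1,\dots,o_{t-1}$. By Lemma \ref{hard}(a), the answers $F(u_t)$ and
$\nabla F(u_t)=U\nabla F_0(U^\top u_t)$ depend only on $o_1,\dots,o_t$. So they can
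be given at step $t$, and they agree with the final function $F$.

Finally, $U^\top p\in V_N$ and
\[
\tfrac12\|p-Uy\|^2-\tfrac12\|Uy\|^2\ge\tfrac12\|U^\top p\|^2-\ip{U^\top p}y .
\]
By Lemma \ref{hard}(b), inequality (\ref{PI}) fails at the point $Uy$. This point
minimizes $F$ if $\theta=0$.
\end{proof}

\section{Proof of Theorem \ref{stoch}}\label{appD}

The main step is a general lemma that turns a two-output analysis into a
single-output one and keeps at least half of the step length. All random variables
below take finitely many values.

\begin{lem}\label{merge}
Let $a_t>0$ be deterministic weights and $A_t=\sum_{\tau=1}^ta_\tau$. Let
$(v_t,W_t)\in\R^d\times\R$ be adapted to a filtration $(\mathcal F_t)$, with $v_0$
deterministic and $W_0=0$. Put $\bar v_t=A_t^{-1}\sum_{\tau=1}^ta_\tau v_\tau$.
Suppose that for $1\le t\le T$:
\begin{enumerate}
\item[(i)] $W_t\ge A_tP(\bar v_t)$;
\item[(ii)] for every $\mathcal F_{t-1}$-measurable $y$ in the domain of $R$,
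\[
\E\bigl[W_t-W_{t-1}-a_tP(y)+\tfrac12\|v_t-y\|^2\bigr]\le\tfrac12\E\|v_{t-1}-y\|^2 .
\]
\end{enumerate}
Put $C_t=\sum_{\tau=1}^ta_\tau A_\tau$. Then $C_T/A_T\ge A_T/2$ and, for every fixed
$y$,
\[
\frac{C_T}{A_T}\,\E[P(\bar v_T)-P(y)]+\frac12\E\|\bar v_T-y\|^2\le\frac12\|v_0-y\|^2 .
\]
\end{lem}

\begin{proof}
The bound on $C_T$ follows from $2a_tA_t\ge A_t^2-A_{t-1}^2$. Let $\rho_t=\E W_t/A_t$
and $k_t=\frac12\E\|v_t-\bar v_t\|^2$. Fix $y$ in the domain of $R$. Summing (ii)
gives
\[
A_t(\rho_t-P(y))+\tfrac12\E\|v_t-y\|^2\le\tfrac12\|v_0-y\|^2 .
\]
Multiply this by $a_t$, sum over $t$, and use the variance identity
\[
\sum_{t=1}^Ta_t\|v_t-y\|^2
=A_T\|\bar v_T-y\|^2+\sum_{t=2}^T\frac{a_tA_t}{A_{t-1}}\|v_t-\bar v_t\|^2 .
\]
Since $k_1=0$, we obtain
\begin{equation}\label{avg}
\sum_ta_tA_t\rho_t+\sum_ta_tk_t-C_TP(y)+\frac{A_T}2\E\|\bar v_T-y\|^2
\le\frac{A_T}2\|v_0-y\|^2 .
\end{equation}

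Now let $t\ge2$ and apply (ii) with $\bar v_{t-1}$ in place of $y$. We have
$\E P(\bar v_{t-1})\le\rho_{t-1}$ by (i), and
$\|v_t-\bar v_{t-1}\|\ge\|v_t-\bar v_t\|$. Hence
$A_t(\rho_t-\rho_{t-1})\le k_{t-1}-k_t$. With $C_0=0$, it follows that
\begin{align*}
C_T\rho_T-\sum_ta_tA_t\rho_t=\sum_{t=2}^TC_{t-1}(\rho_t-\rho_{t-1})
&\le\sum_{t=1}^{T-1}\Bigl(\frac{C_t}{A_{t+1}}-\frac{C_{t-1}}{A_t}\Bigr)k_t
\le\sum_ta_tk_t ,
\end{align*}
where the last step uses $C_t/A_{t+1}\le C_t/A_t=C_{t-1}/A_t+a_t$. Insert this into
(\ref{avg}), use $\rho_T\ge\E P(\bar v_T)$, and divide by $A_T$.
\end{proof}

\begin{rem}
The standard analysis of FISTA has the form (i)--(ii), with $\bar v_t$ as the main
iterate and $W_t=A_tP(\bar v_t)$. The lemma then gives (\ref{PI}) with
$\lambda\sim N^2/(8L)$. Under quadratic growth this implies a contraction of the kind
proved in \cite{FQ}. The step length of SOPG is larger by the asymptotic factor
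$16/\varpi^2\approx2.33$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{stoch}]
After division of $P$ by $\eta$, we may assume that $\eta=1\ge\bar L$. A full
proximal gradient step of size $1$ then satisfies (\ref{PI}) with $\lambda=1$, by the
case $N=1$ of Theorem \ref{upper}. Put $v_0=x_0$ and $W_1=P(v_1)$, so that (i) and
(ii) of Lemma \ref{merge} hold for $t=1$. For $t\ge2$, with the values $\widetilde x$,
$c$ and $a$ of the current stage, define
\[
x_t=\frac{c\widetilde x+av_t}{c+a},\qquad
W_t=W_{t-1}+(c+a)P(x_t)-cP(\widetilde x).
\]

\emph{Condition (i).} Suppose that (i) holds at the time $t_0$ at which a stage
starts, and let $t=t_0+k$ with $k\le n$. Since $A_{t_0}=nc$,
\[
W_t\ge(n-k)c\,P(\widetilde x)+(c+a)\sum_{\tau=t_0+1}^tP(x_\tau).
\]
The weights on the right are nonnegative and sum to $A_t$. The corresponding weighted
sum of the points is $A_t\bar v_t$. Jensen's inequality gives (i).

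\emph{Condition (ii).} Put
\[
\ell(x)=F(u_t)+\ip{\nabla F(u_t)}{x-u_t},\quad D=F(\widetilde x)-\ell(\widetilde x),
\quad\zeta=g_t-\nabla F(u_t),\quad\sigma=v_t-v_{t-1}.
\]
We have $x_t-u_t=a\sigma/(c+a)$ and $a^2=c/2$. Smoothness of $F$ and convexity of $R$
give
\[
(c+a)P(x_t)\le c\,[P(\widetilde x)-D]+a\,[\ell(v_t)+R(v_t)]+\tfrac14\|\sigma\|^2 .
\]
The optimality condition for $v_t$ and the inequality $\ell\le F$ give
\[
a\,[\ell(v_t)+R(v_t)]\le aP(y)+\tfrac12\|v_{t-1}-y\|^2-\tfrac12\|v_t-y\|^2
-\tfrac12\|\sigma\|^2-a\ip\zeta{v_t-y}.
\]
Add these and use $-a\ip\zeta\sigma\le a^2\|\zeta\|^2+\frac14\|\sigma\|^2$. The result
is
\[
W_t-W_{t-1}-aP(y)+\tfrac12\|v_t-y\|^2
\le\tfrac12\|v_{t-1}-y\|^2+\tfrac c2\|\zeta\|^2-cD-a\ip\zeta{v_{t-1}-y}.
\]
Conditionally on the past, $\zeta$ has mean zero. By (\ref{smooth}) applied to each
$f_i$, as in \cite{MS,AZ},
\[
\E[\|\zeta\|^2\mid\mathcal F_{t-1}]
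\le\frac1n\sum_i\frac{\|\nabla f_i(u_t)-\nabla f_i(\widetilde x)\|^2}{nq_i}
\le2\bar LD\le2D .
\]
This proves (ii).

\emph{The last step.} The output satisfies (\ref{PI}) with step length $1$ and initial
point $\bar v_T$. In particular $P(p)\le P(\bar v_T)$. Adding the expectation of that
inequality to the conclusion of Lemma \ref{merge} gives the claimed bound, with step
length $1+C_T/A_T=\Theta_S$.

\emph{Complexity.} The total weight $M_s=A_{ns+1}$ after $s$ stages satisfies $M_0=1$
and $M_s=M_{s-1}+\sqrt{nM_{s-1}/2}$. Hence $2M_s/n\ge(2/n)^{2^{-s}}$, and so
$M_s\ge n/4$ for $s\ge s_0=\lceil\log_2\log_2(2n)\rceil$. From then on,
$\sqrt{M_s}$ grows by at least $\sqrt n/4$ per stage.

Return to the original scale. Given $\lambda$, take the least $S$ with
$\Theta_S\ge\bar L\lambda$ and set $\eta=\Theta_S/\lambda\ge\bar L$. Since
$\Theta_S\ge M_S/2$, we have $S\le s_0+\lceil4\sqrt{2\bar L\lambda/n}\,\rceil$. The
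method evaluates $3nS+2n$ component gradients, which is
$O(n\log\log n+\sqrt{n\bar L\lambda})$.
\end{proof}

\end{document}
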